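# The Best Possible Convergence of the Evaluation Points in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Summary.** A black-box method is judged here by all the points at which it evaluates the function, and not only by the best one. Consider convex functions of $n\ge4$ variables with Lipschitz continuous $(p-1)$-th derivative. If $\sum\delta_t<\infty$, no method, deterministic or randomized, eventually keeps the error at the $t$-th point below $\delta_t^p$ on every such function. If a ball containing a minimizer is known, $\delta_t=1/t,\ 1/(t\log t),\dots$ are attained. So the optimal exponent of convergence is $p$. It is $2p$ for $n=3$ and infinite for $n\le2$. For nonsmooth problems with $n\ge4$, no convergent method can eventually confine the increases of the function to a prescribed summable sequence.

## 1. Introduction

Convergence statements usually refer to selected points, such as the best point found, an average, or the solutions of subproblems. The barrier method of Gaul and Hartung [5] is an example. It starts anywhere, lets the violation of a constraint grow by at most the terms of a convergent series, and has only interior sequential solutions from some step on. But each of these solutions comes from a complete minimization whose trial points are not counted. When an evaluation is an experiment on a running system, cf. [16], every trial point counts. One may therefore ask which guarantees of this kind, and which rates, can hold for the sequence $x_1,x_2,\dots$ of all evaluation points.

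In fixed dimension, cutting plane methods make the best value converge linearly, and the classical lower bounds are of the same order, cf. [11]. For the whole sequence, the rate $O(t^{-1/2})$ is known for Lipschitz functions [13], and $O(t^{-2})$ for Lipschitz gradients [12], [9]. The matching lower bounds need a dimension that grows with $t$. Lower bounds for the last iterate, such as [8], [17], concern particular methods. As far as we know, nothing has excluded linear convergence of the whole sequence in fixed dimension.

We show that it is impossible for $n\ge3$, even for $C^\infty$ functions, and we determine the optimal exponent for every dimension and every finite integer order of smoothness. In particular, the exponent 2 of Nesterov's method is optimal for the evaluation points already in $\mathbf R^4$. The lower bounds allow randomization, derivatives of all orders, knowledge of the optimal value, and constants depending on the function. For nonsmooth constraints and $n\ge4$ they also show that the summable shifts of [5] cannot be imposed on consecutive evaluation points. Eventual strict feasibility, in contrast, is compatible with the optimal exponent for Lipschitz convex programs.

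## 2. The lower bound

Let $B$ be the closed unit ball of $\mathbf R^n$ and $[v]_+:=\max\{v,0\}$. For an integer $p\ge1$ let $\mathcal F_p$ consist of the convex functions $f:\mathbf R^n\to\mathbf R$ such that $D^{p-1}f$ is 1-Lipschitz, $f$ is 1-Lipschitz on $B$, and the minimum $f^*$ is attained in $B$. Here $D^0f=f$.

A *method* is a rule that chooses $x_t\in\mathbf R^n$ from a random seed and the germs of the function at $x_1,\dots,x_{t-1}$. The $x_t$ are assumed to be random variables. The sequence $(x_t)$ is called the *run*. For numbers $\delta_t>0$ consider the conditions

$$n\ge4\quad\text{and}\quad\sum_t\delta_t<\infty,\tag{1}$$

$$n=3\quad\text{and}\quad\liminf_{t\to\infty}\ t\sum_{\tau>t}\delta_\tau=0.\tag{2}$$

**Theorem 1:** Let any method be given.

(i) Under (1) or (2) there is, for every $p$, an $f\in\mathcal F_p$ with $f^*=0$ such that almost surely $f(x_t)>\delta_t^p$ for infinitely many $t$.

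(ii) Under (1) there is an $f\in\mathcal F_1$ with $f^*=0$ such that almost surely either $\inf_t f(x_t)>0$, or $f(x_t)>f(x_{t-1})+\delta_t$ for infinitely many $t$.

(iii) For $n\ge3$ there is a convex $C^\infty$ function $f$ with minimum $0$, attained in $B$, such that almost surely $\limsup_t f(x_t)^{1/t}\ge1$.

The idea is to let the minimizers fill a round ball in a hyperplane that the method never hits. For $n\ge4$ this ball has at least a constant times $1/h$ disjoint caps of depth $h$. Each cap may hide a steep wall, and entering it cautiously uses up tolerances of total size about $h$. A summable sequence cannot pay for all the caps. Much later, a slight slope appears and sends the method into one that it has left out.

**Proof:** *a) The functions.* Write $x=(z,y)\in\mathbf R^{n-1}\times\mathbf R$. We begin with a construction by nested intervals in the manner of [11].

Let $I_0=[-\frac12,\frac12]$, and let $I_{j+1}$ be the second or the fourth of five equal closed parts of $I_j$. These intervals shrink to a point $\theta$, and different choices give different points. Assign the value $25^{-j}/5$ to both ends of $I_j$ and the value $0$ to $\theta$. Interpolate linearly, and continue with slopes $\mp1$ outside $I_0$. Between the ends of $I_j$ and $I_{j+1}$ the slope has modulus $\frac8{25}5^{-j}$ or $\frac{24}{25}5^{-j}$, so the function is convex. Round off the corner at each end of $I_j$ by local convolution with a fixed even mollifier, scaled to radius $25^{-j}/100$.

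The resulting function $\varphi$ is convex and 1-Lipschitz, with $\varphi(\theta)=\varphi'(\theta)=0$. Away from $\theta$ it is positive and smooth. Outside $I_j$ it is determined by $I_0,\dots,I_{j+1}$. With constants $C_i$ independent of $\theta$,

$$\|D^i\varphi\|\le C_i\,\varphi^{1-i}\quad\text{wherever }\varphi>0,\qquad i=1,2,\dots\tag{3}$$

A *piece* is a 1-Lipschitz function of $z$ with real algebraic coefficients, which is affine or of the form $c(|z-z^\circ|-r)$ with $c,r>0$. There are countably many pieces. They satisfy (3) with constants depending only on $i$ and $n$.

A finite set $\mathcal A$ of pieces, with maximum $\psi$, is *admissible* if it contains $|z|-\frac12$ and

- (A1) $\psi$ is negative somewhere;
- (A2) all but at most three pieces are negative throughout $\{\psi\le0\}$;
- (A3) at each point with $\psi>0$, at most six pieces are $\ge\psi/2$.

We treat two cases together.

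*Case I*, for (i) and (iii). Fix a convex $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi(1)=1$. As in the usual smooth renorming of $c_0$, cf. [7], put

$$F_{\mathcal A}(z,y):=\inf\Big\{\lambda>0\ \Big|\ \chi\big(\varphi(y)/\lambda\big)+\sum_{a\in\mathcal A}\chi\big(a(z)/\lambda\big)\le1\Big\},\qquad\kappa:=\tfrac12 .$$

A run for $F$ *fails at $t$* if $F(x_t)>\delta_t$.

*Case II*, for (ii). Put $F_{\mathcal A}(z,y):=\max\{\varphi(y),\psi(z)\}$ and $\kappa:=1$. A run for $F$ *fails at $t$* if $F(x_t)>F(x_{t-1})+\delta_t$.

In both cases $F_{\mathcal A}$ is convex, is at least $\max\{\varphi,\psi\}$, and vanishes exactly on $\{\psi\le0\}\times\{\theta\}$. It does not decrease when pieces are added. Moreover,

$$\text{adding a piece }a\text{ leaves }F_{\mathcal A}\text{ unchanged near every point where }a<\kappa F_{\mathcal A}.\tag{4}$$

**Lemma 1:** In Case I, for admissible $\mathcal A$, the function $F=F_{\mathcal A}$ is smooth on $\{F>0\}$ and satisfies (3) with constants depending only on $i$ and $n$.

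*Proof.* Let $\lambda=F(x)>0$. Among $\varphi$ and the pieces, only the functions $a$ with $\lambda/2\le a(x)\le\lambda$ matter near $x$. By (A3) there are at most seven of them. By (3), the functions $\tilde a(v)=a(x+\lambda v)/\lambda$ have uniformly bounded derivatives of each order at $v=0$.

The function $\mu(v)=F(x+\lambda v)/\lambda$ solves $\sum\chi(\tilde a(v)/\mu)=1$. At $(v,\mu)=(0,1)$ the derivative of the left side in $\mu$ is
$$-\sum\tilde a\,\chi'(\tilde a)\le-\sum\chi(\tilde a)=-1.$$
Implicit differentiation therefore bounds each derivative of $\mu$ at $0$, and this is (3). ∎

From now on the method is applied to $F$ itself. This is no restriction, since a method that receives the germs of a fixed function of $F$ is a method for $F$.

**Lemma 2:** The point $\theta$ can be chosen so that, for every admissible $\mathcal A$, almost surely $F_{\mathcal A}(x_t)>0$ for all $t$.

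*Proof.* Consider the countably many $\theta'$ whose sequence of choices is eventually constant. Take the last coordinates of all points of the runs for all pairs $(\theta',\mathcal A)$. These are countably many random variables, so they have countably many atoms in all. Choose a $\theta$ that is not one of the atoms.

Suppose that, in the run for $(\theta,\mathcal A)$, the point $x_t$ is the first with last coordinate $\theta$. The earlier last coordinates lie outside some $I_j$. The run for a $\theta'$ with the same $I_0,\dots,I_{j+1}$ then has the same point $x_t$. By the choice of $\theta$, this has probability zero. ∎

*b) The basic step.* Fix this $\theta$. Given $t'\in\mathbf N$, call a run for $F$ *lost at level $L>0$* if either

- $F(x_t)>L$ for all $t$, or
- it fails at some $t>t'$ and $F(x_\tau)>L$ for all $\tau\le t$.

This property persists if $F$ is changed only outside $\{F>L\}$. Call the run *lost* if it is lost at some level. By Lemma 2, a run for an admissible set is, up to a null event, lost exactly when it fails after $t'$ or has $\inf_tF(x_t)>0$.

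**Lemma 3:** Let $\mathcal A$ be admissible, $L>0$ and $t'\in\mathbf N$. There are admissible sets $\mathcal A'\supset\mathcal A$, with $F_{\mathcal A'}=F_{\mathcal A}$ on $\{F_{\mathcal A}>L\}$, whose runs are lost with probability arbitrarily near 1.

*Proof.* We first obtain a probability greater than $\frac14$.

*The new pieces.* By (A2) and compactness we may decrease $L$ so that all but at most three pieces are negative on $\{\psi\le L\}$. Choose a closed ball in $\{\psi<0\}$ with rational centre $z^\circ$ and rational radius $r$, and write $\xi=(z-z^\circ)/r$. Since $\psi\ge|z|-\frac12$, there is a rational $s\in(0,r/4]$ with

$$4s(1+|\xi|)<\tfrac12\max\{\psi,L\}\quad\text{everywhere.}\tag{5}$$

For rational $h\in(0,\frac13]$ choose algebraic unit vectors $u_i^+,u_i^-\in\mathbf R^{n-1}$, $i=1,\dots,N$, such that $\langle u_i^+,u_i^-\rangle=1-4h$ and the $u_i^+$ have mutual distances at least $12\sqrt h$. With a rational absolute constant $c_1>0$ we can have

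$$N\ge c_1/h\quad(n\ge4),\qquad N\ge c_1/\sqrt h\quad(n=3).\tag{6}$$

Put $A_i^\pm:=1-\langle u_i^\pm,\xi\rangle$. For rational $\gamma\in(0,1]$ and for $\sigma\in(2h,3h)$ define the rim, the slope and the wall by

$$R:=4s(|\xi|-1),\qquad S_i:=s\gamma\,(A_i^++A_i^--4h),\qquad W_{i,\pm,\sigma}:=s(\sigma-A_i^\pm).$$

Let $F_0$, $F_i$ and $F_{i,\pm,\sigma}$ arise by adding to $\mathcal A$ the first, the first two, and all three of these. By (4) and (5) they all agree with $F_{\mathcal A}$ on $\{F_{\mathcal A}>L\}$.

For algebraic $\sigma$ the three enlarged sets are admissible. The open convex set $\{|\xi|<1,\ A_i^++A_i^-<4h\}$ is nonempty. Its closure contains $u_i^\mp$, where $A_i^\pm=4h>\sigma$. This gives (A1). The old pieces are negative on $\{R\le0\}$, which gives (A2). Finally, (A3) follows from (5) where $\psi>L$, and from the choice of $L$ elsewhere.

Put $D_i^\pm:=\kappa F_i/s+A_i^\pm$, so that

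$$W_{i,\pm,\sigma}-\kappa F_i=s(\sigma-D_i^\pm).\tag{7}$$

With $e=[|\xi|-1]_+$ we have $D_i^\pm\ge2e+A_i^\pm\ge e$. Hence $D_i^\pm\le3h$ implies
$$|\xi-u_i^\pm|^2\le2e+e^2+2A_i^\pm\le6h.$$
Since $|u_i^+-u_i^-|^2=8h$, this gives $|\xi-u_i^+|<6\sqrt h$. Thus

$$\text{at each point, }\min\{D_i^+,D_i^-\}\le3h\text{ for at most one }i.\tag{8}$$

*The allowances.* For a run for a function $F$ put

$$\begin{aligned}
&\beta_t:=\delta_t, && \Sigma_\tau:=\sum_{t>\tau}\delta_t &&\text{in Case I},\\
&\beta_t:=[F(x_{t-1})-F(x_t)+\delta_t]_+, && \Sigma_\tau:=F(x_\tau)+\sum_{t>\tau}\delta_t &&\text{in Case II}.
\end{aligned}$$

If $T\le\infty$ is the first failure after $\tau$, then

$$\sum_{\tau<t\le T}\beta_t\le\Sigma_\tau.\tag{9}$$

In Case II this holds because the terms before $T$ telescope, and $\beta_T=0$ for finite $T$.

Let $\Omega$ be the event that the run for $F_0$ is not lost. On $\Omega$, almost surely $\Sigma_\tau\to0$ for this run. Indeed, in Case II the values have lower limit 0 and summable increases, so they tend to 0.

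*The parameters.* Let $\eta=1/50$. We make four choices in order, all referring to the run for $F_0$. Each allows an exceptional event of probability at most $\eta$.

1. Choose $L_0>0$ such that outside $\Omega$ the run is lost at level $L_0$.
2. Choose $t_0>t'$ and $h$ such that $12sh\le L_0$, $t_0\le\eta N$, and $\Sigma_{t_0}\le\eta sNh$ on $\Omega$. For $n\ge4$, (6) gives $Nh\ge c_1$, so take first $t_0$ large and then $h$ small. For $n=3$ only Case I occurs. Take $h=(c_1\eta/t_0)^2$, so that $Nh\ge c_1^2\eta/t_0$, and use (2).
3. Choose $t_1>t_0$ such that $\Sigma_{t_1}\le\eta sh$ on $\Omega$.
4. By Lemma 2, choose $L_1\in(0,L_0]$ such that $F_0(x_t)>L_1$ for $t\le t_1$. Then take $\gamma$ so small that $S_i<F_0/2$ on $\{F_0>L_1\}$ for all $i$.

*The effect of the wall.* Fix a seed that is not exceptional. For each $(i,\pm)$ we find an open set of values $\sigma$ for which the run for $F_{i,\pm,\sigma}$ fails after $t'$ or has positive infimum.

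Outside $\Omega$ every $\sigma$ will do. For on $\{F_0>L_0\}$ we have $S_i<F_0/2$ and $W_{i,\pm,\sigma}\le3sh+F_0/4<F_0/2$, so (4) applies.

On $\Omega$, the run for $F_i$ agrees with that for $F_0$ up to $t_1$. Let $T\in(t_1,\infty]$ be its first failure after $t'$. For a given sign, write along this run
$$D_t=D_i^\pm(x_t),\qquad m_t=\min_{\tau\le t}D_\tau,\qquad m=\inf_{t\le T}D_t.$$
By (4) and (7), the wall is not noticed as long as $D_t>\sigma$. This gives two kinds of suitable $\sigma$.

- Suppose $D_t+\beta_t/s<\sigma<m_{t-1}$ for some $t\in(t_0,T]$. Then the run with the wall reaches the same $x_t$. Its value there is at least $W_{i,\pm,\sigma}(x_t)>\kappa F_i(x_t)+\beta_t$, so it fails at $t$.
- Suppose the run for $F_i$ is lost and $\sigma<m$. Then the two runs agree up to $T$. So the run with the wall fails at $T$, or $T=\infty$ and it has positive infimum.

If the run for $F_i$ is not lost, then $T=\infty$ and $\inf_tF_i(x_t)=0$. Since $S_i\le F_i$, we get $\inf_t(D_i^++D_i^-)(x_t)\le4h$. Hence $m\le2h$ for one of the signs.

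So for each $i$ there is a sign with the following property. If $m_{t_0}>3h$, then every $\sigma\in(2h,3h)\setminus\{m\}$ of neither kind lies in an interval
$$[D_t,\ D_t+\beta_t/s]\quad\text{with }t_0<t\le T,\ D_t\le3h.$$
To see this, take the first $t$ with $D_t\le\sigma$.

Now choose $i$, the sign and $\sigma$ uniformly. For $t\le t_1$ the point $x_t$ and the number $\beta_t$ do not depend on $i$, and by (8) they concern at most one $i$. Using (9), the proportion of suitable triples is at least

$$\frac12\Big(1-\frac{t_0}N-\frac{\Sigma_{t_0}}{sNh}-\frac{\Sigma_{t_1}}{sh}\Big)\ge\frac{1-3\eta}2 .$$

By Fubini's theorem, some triple is suitable with probability at least $(1-4\eta)(1-3\eta)/2>\frac14$. The sets of suitable $\sigma$ are open, so by Fatou's lemma this probability is lower semicontinuous in $\sigma$. Thus $\sigma$ can be taken algebraic. This gives an admissible set whose run is lost with probability greater than $\frac14$.

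*Raising the probability.* The argument remains valid when the probability is conditioned on any event of positive probability. Let $\pi$ be the supremum of the probabilities in the lemma, and suppose $\pi<1$. Choose $\mathcal A'$ and $L'\le L$ such that the run is lost at level $L'$ with a probability $\pi'$ near $\pi$. Apply the result just proved to $\mathcal A'$ and $L'$, conditionally on the complementary event. This gives $\pi\ge\pi'+(1-\pi')/4$, which is false for $\pi'$ near $\pi$. ∎

*c) Passage to the limit.* Start with $\mathcal A_0=\{|z|-\frac12\}$ and apply Lemma 3 repeatedly. We obtain increasing admissible sets $\mathcal A_j$, with functions $F^j$, and levels $L_j\downarrow0$ such that

- $F^{j+1}=F^j$ on $\{F^j>L_j\}$;
- for $t'=j$, the run for $F^j$ is lost at level $L_j$ with probability at least $1-2^{-j}$.

The $F^j$ increase and are uniformly Lipschitz. Their zero sets are nested nonempty compact subsets of $B$. So $F=\lim F^j$ is finite and convex, and has minimum 0, attained in $B$. It equals $F^j$ on $\{F^j>L_j\}$. By the Borel–Cantelli lemma, almost surely the run for $F$ fails infinitely often or has positive infimum. In Case II this is (ii).

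In Case I either alternative gives $F(x_t)>\delta_t$ infinitely often. The open sets $\{F^j>L_j\}$ cover $\{F>0\}$, so $F$ satisfies the conclusion of Lemma 1. Hence $\|D^i(F^p)\|\le CF^{p-i}$ on $\{F>0\}$ for $i\le p$. Also, $F$ is at most a constant times the distance to its zero set. It follows that the derivatives of $F^p$ of order less than $p$ exist and vanish on that set, and that $D^{p-1}(F^p)$ is Lipschitz.

So $f=cF^p\in\mathcal F_p$ for a constant $c=c(n,p)>0$ that is known before the construction. Carrying out the construction with $c^{-1/p}\delta_t$ gives (i).

For (iii) take $\delta_t=t^{-3}$ and $f=H\circ F$, where $H(v)=\int_0^v\exp(-w^{-1/4})\,dw$. The function $H$ is convex, increasing and flat at 0. By (3), $f$ is $C^\infty$. Finally, $H(t^{-3})\ge\exp(-O(t^{3/4}))$. ■

**Corollary 1:** Let (1) hold, and let a method, $t'\in\mathbf N$ and $\varepsilon>0$ be given. There is a concave 1-Lipschitz function $g$, positive somewhere in $B$, such that the following holds with probability at least $1-\varepsilon$. In the run for $g$, either no $x_t$ satisfies $g(x_t)\ge0$, or
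$$g(x_t)<-[-g(x_{t-1})]_+-\delta_t\quad\text{for some }t>t'.$$

**Proof:** Apply Lemma 3 in Case II, giving the method the germs of $-F$. This yields $F=\max\{\varphi,\psi\}$ whose run is lost at some level $L$ with probability at least $1-\varepsilon$. On the interval $\{\varphi\le L\}$ replace $\varphi$ by the maximum of its tangents at the two ends. The new function $\tilde\varphi$ is convex, and $\tilde\varphi(\theta)<0$ because $\varphi(\theta)=\varphi'(\theta)=0$. So $g=-\max\{\tilde\varphi,\psi\}$ is positive somewhere in $B$ by (A1). It equals $-F$ on $\{F>L\}$. ■

**Remark:** Summability is the exact threshold in Theorem 1 (ii) and Corollary 1. If $\sum\delta_t=\infty$, take the normalized subgradient method with step lengths at most $\delta_t$ that tend to zero and have divergent sum. It respects the tolerances, and its best value tends to the optimum [15].

## 3. The method

Besides the classes $\mathcal F_p$ we consider the program

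$$(X,f):\quad\text{minimize }f(x)\quad\text{subject to }x\in X:=\{x\mid g(x)\ge0\},\qquad g:=\min_{1\le i\le m}g_i .$$

It is called *regular* if $f$ and the $-g_i$ are convex and 1-Lipschitz, and $B$ contains an optimal solution and a point of $X^0:=\{g>0\}$. Its optimal value is again written $f^*$. Let $\log_k$ denote the $k$-fold iterated logarithm.

**Theorem 2:** There are deterministic methods, using only values and subgradients, with the following properties.

(i) Let $\delta_t=1/(t\log t\cdots\log_kt)$ for large $t$, where $k\ge0$ and $k=0$ means $\delta_t=1/t$. Then $f(x_t)-f^*\le\delta_t^p$ for all $f\in\mathcal F_p$ and all $t\ge t_0(n,p,k)$. For $p=1$ and $k=0$, the best value moreover converges linearly.

(ii) For every regular program and every starting point in $B$, all but finitely many $x_t$ lie in $X^0$, and $f(x_t)-f^*=O(1/t)$.

(iii) Uniformly on $\mathcal F_p$, the error $f(x_t)-f^*$ is $O(t^{-2p}(\log t)^{4p})$ if $n=3$, and $O(\exp(-ct^{1/3}))$ with some $c>0$ if $n=2$.

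We need cutting points that travel only a finite distance. The next lemma uses the recursion over slices from [1] and the mean width as a potential from [3], and keeps the points deep inside the sets.

**Lemma 4:** There are $\lambda_n\in(0,1]$ and $M_n<\infty$ with the following property. If nonempty compact convex sets $K_1\supset K_2\supset\dots$ in $\mathbf R^n$ are presented one at a time, one can choose at once centres $c_j\in K_j$ with
$$c_j-\lambda_n(K_j-c_j)\subset K_j,\qquad\sum_j|c_{j+1}-c_j|\le M_n\operatorname{diam}K_1 .$$

**Proof:** We use induction on $n$, the case $n=0$ being trivial. The sequence is divided into periods. Let a period begin with a set $K$ of diameter $D$. If $D=0$ there is nothing more to do. Otherwise put the origin at the midpoint of a diameter, and let $u$ be its direction. Then $|\langle u,x\rangle|\le D/2$ and $|x|\le D$ on $K$.

The period lasts as long as $K_j$ meets both $\{\langle u,x\rangle\ge D/4\}$ and $\{\langle u,x\rangle\le-D/4\}$. During the period, choose $c_j$ by the rule for dimension $n-1$, applied to the sets $K_j\cap u^\perp$.

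Let $x\in K_j$, say with $\langle u,x\rangle\ge0$, and take $x'\in K_j$ with $\langle u,x'\rangle\le-D/4$. Then $\alpha x+(1-\alpha)x'\in u^\perp$ for some $\alpha\in[\frac13,1]$. Take $c_j$ as the origin for the moment and write $\lambda=\lambda_{n-1}$. The point $-\lambda(\alpha x+(1-\alpha)x')$ lies in $K_j$. A convex combination of it with $x'$ is $-\lambda\alpha x/(1+\lambda(1-\alpha))$. So $\lambda_n=\lambda_{n-1}/6$ will do.

When the period ends, the support function has fallen by at least $D/4$ at $u$ or at $-u$. It has therefore fallen by at least $D/8$ at all unit vectors within $1/16$ of that one. So the mean width has fallen by a constant times $D$. Hence the numbers $D$ of all periods add up to at most a constant times $\operatorname{diam}K_1$. The movement in one period, including the passage to the next, is at most $(M_{n-1}+1)D$. ■

**Method**

The parameters are $p$, a margin $\eta\ge0$ and step bounds $b_t\in(0,1]$. Points are ordered lexicographically by $([\eta-g(x)]_+,\ f(x))$, the smaller being the better. Without constraints the first entry is 0.

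*Step 1:* Evaluate at an arbitrary $x_1\in B$. Put $q=q_0=x_1$ and $K=B$, and take the centre $c$ from Lemma 4.

*Step $t$:* Evaluate at the point $x_t$ of the segment $[q,c]$ with
$$|x_t-q|=\min\big\{|c-q|,\ b_t,\ \max\{b_t^p,\ |q-q_0|/p\}\big\}.$$

- If $x_t\ne c$ and $x_t$ is at least as good as $q$, put $q:=x_t$. This is an *advance*.
- Otherwise make a *cut*. Let $d$ be a subgradient at $x_t$, of $-g$ if $g(x_t)<\eta$ and of $f$ if not. If $d=0$, replace it by any nonzero vector. Put $K:=K\cap\{x\mid\langle d,x-c\rangle\le0\}$. Let both $q$ and $q_0$ be the better of $q$ and $x_t$, and take the next centre $c$.

**Lemma 5:** There are $M<\infty$ and $\vartheta\in(0,1)$, depending only on $n$, such that

a) the total length of the advances is at most $M$;

b) after $j\ge1$ cuts, if $x\in B$ and $g(x)\ge\eta+2\vartheta^j$, then $g(q)\ge\eta$ and $f(q)\le f(x)+2\vartheta^j$.

Without constraints the conditions on $g$ are omitted.

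**Proof:** An advance reduces $|c-q|$ by its length, and $|c-q|$ grows only through the movement of $c$. So a) follows from Lemma 4.

If a zero subgradient occurs at a cut, then from that time on b) is trivial or void. Otherwise, each cut has $\langle d,c-x_t\rangle\ge0$. This is clear if $x_t=c$. If $x_t\ne c$, then $x_t$ is worse than $q$, so the convex function that supplies $d$ is at least as large at $x_t$ as at $q$, and the inequality follows. Hence that function is larger at every removed point than at $x_t$.

The map $x\mapsto c-\lambda_n(x-c)$ sends the retained part of $K$ into the opposite part. So a cut divides the volume by at least $1+\lambda_n^n$. Choose $\vartheta<1$ with $\vartheta^n(1+\lambda_n^n)>1$. After $j$ cuts, some point $x'$ of $x+\vartheta^j(B-x)$ has been removed. Since $g(x')\ge\eta$, the cut that removed it came from $f$. Its point $x_t$ thus satisfies $g(x_t)\ge\eta$ and $f(x_t)<f(x')\le f(x)+2\vartheta^j$. The point $q$ is at least as good. ■

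**Proof of Theorem 2:** We use one estimate for $f\in\mathcal F_p$. Suppose that $f-f^*\le\varepsilon$ on a segment $[q_0,q]\subset B$. Let $x\in B$ prolong it beyond $q$ by a step of length at most $\min\{b,\max\{b^p,|q-q_0|/p\}\}$. Then

$$f(x)-f^*\le2^p\varepsilon+b^p.\tag{10}$$

For a step of length at most $b^p$ this follows from the Lipschitz condition. Otherwise put $v=x-q$. The points $x-v,\dots,x-pv$ lie on the segment, and
$$\Big|\sum_{i=0}^p(-1)^i\binom pi\big(f(x-iv)-f^*\big)\Big|\le|v|^p,$$
which gives (10).

(i): Use a nonincreasing sequence $b_t$ with $b_t=\delta_t/2$ for large $t$. Let $j$ be the number of cuts before step $t$. For $j\ge1$, Lemma 5 b) and (10) give

$$f(x_t)-f^*\le2^{p+1}\vartheta^j+b_t^p.\tag{11}$$

Call an advance at step $\tau$ *full* if its length is $b_\tau$. Let $J$ be the number of steps before $t$ that are not full advances. By Lemma 5 a) and monotonicity,
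$$\sum_{J<\tau<t}b_\tau\le M.$$
Since $\log_{k+1}t-\log_{k+1}((\log t)^3)\to\infty$, we have $J\ge(\log t)^3$ for large $t$.

Every advance before $t$ has length at least $b_t^p$. One that is not full multiplies $|q-q_0|$ by at least $1+1/p$. So there are $O(\log t)$ of these between two cuts, and $J=O((j+1)\log t)$. Thus $j$ is at least a constant times $(\log t)^2$, and (11) is at most $\delta_t^p$ for large $t$.

For $p=1$ all advances are full, so $J=j+1$. If also $k=0$, then $j$ is at least a constant times $t$ for large $t$. The best value then converges linearly by Lemma 5 b).

(ii): For $\nu=1,2,\dots$ restart the method from the current $q$, with $p=1$, constant $b=2^{-\nu}$ and $\eta=2b$. End the stage as soon as the number $j$ of its cuts satisfies $2\vartheta^j\le b$. By Lemma 5 a), stage $\nu$ takes $O(2^\nu)$ evaluations.

Let $x^\circ\in B$ have $g(x^\circ)=\rho>0$, and let $3b\le\rho$. Moving an optimal solution in $B$ the fraction $3b/\rho$ of the way to $x^\circ$ gives a point with $g\ge3b$ and $f\le f^*+6b/\rho$. By Lemma 5 b), the stage ends with
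$$g(q)\ge2b,\qquad f(q)\le f^*+(1+6/\rho)b .$$
Throughout the next stage, $g(q)\ge b$ and $f(q)$ does not increase. All its evaluation points lie within $b/2$ of the current $q$. They are therefore in $X^0$ and have error $O(2^{-\nu})=O(1/t)$.

(iii): Fix a minimizer $x^*\in B$. We proceed in stages with $\Delta=1,\frac12,\frac14,\dots$ At the beginning of a stage, a polytope $P\subset B$ and a number $\ell$ are known with

$$\operatorname{dist}(x^*,P)\le\Delta,\qquad f\le\ell\text{ on }P,\qquad\Delta^p\le\ell-f^*\le2\Delta^p.\tag{12}$$

For $\Delta=1$ take $P=\{0\}$ and $\ell=f(0)+1$. Put $K=B\cap(P+\Delta B)$, $\varepsilon=\Delta/8$ and $\Lambda=\log(2/\Delta)$.

To *probe* a point $c\in K$, walk towards it from the nearest point of $P$. Each step has length $\max\{\Delta^p,w/p\}$, where $w$ is the distance already covered, and is shortened so as not to pass $c$. Stop at the first point $x$ with $x=c$ or $f(x)>\ell$. This takes $O(\Lambda)$ evaluations, and by (10) all have error $O(\Delta^p)$. As in Lemma 5, a cut through $c$ with a subgradient at $x$ removes only points where $f>f(x)$. If that subgradient is zero, stay at $x$ for ever.

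A cut through the centroid of a convex body leaves at most the fraction $1-1/\mathrm e$ of its volume [6]. Starting with $K$, probe and cut at $O(\Lambda)$ successive centroids. Then a point of $x^*+\frac12\varepsilon^p(K-x^*)$ has been removed, so the least value $\ell'$ found is at most $f^*+\varepsilon^p$. The remaining body $K'$ contains $x^*$. With $O(\Lambda)$ cuts its volume is also so small that it lies within distance $\varepsilon$ of a hyperplane $E$. Here we use that the volume of a convex body is at least a constant times the $n$-th power of its least width.

We now use the approximation device of [2], [4]. Let $\Pi$ be the orthogonal projection onto $E$. Take a $\sqrt\varepsilon$-net of the sphere of radius 3 about $\Pi0$ in $E$. It needs $O(\varepsilon^{-1/2})$ points if $n=3$, and two points if $n=2$.

For each point $a$ of the net, start afresh from $K'$ and probe $O(\Lambda)$ successive centroids $c$. If the probe ends with a value above $\ell'+\varepsilon^p$, cut with the subgradient of $f$. Otherwise it has ended at $c$, because $\ell'+\varepsilon^p\le\ell$. In that case record $c$ and cut with the gradient of $|\Pi x-a|$ at $c$.

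Some point of $x^*+\frac12\varepsilon^p(K'-x^*)$ is removed, and only a cut of the second kind can remove it. So the recorded point $q_a$ with the least $|\Pi q_a-a|$ satisfies

$$f(q_a)\le\ell'+\varepsilon^p,\qquad|\Pi q_a-a|\le|\Pi x^*-a|+\varepsilon.\tag{13}$$

Let $P'$ be the convex hull of the $q_a$. Suppose that $D=\operatorname{dist}(\Pi x^*,\Pi P')>0$, and let $u$ be the unit vector pointing to $\Pi x^*$ from the nearest point of $\Pi P'$. The ray from $\Pi x^*$ in direction $u$ meets the sphere within $\sqrt\varepsilon$ of a net point $a$. With $w=\langle u,a-\Pi x^*\rangle\ge1$ we have
$$|\Pi x^*-a|\le w+\varepsilon/2,\qquad|\Pi q_a-a|\ge w+D.$$
By (13), $D\le3\varepsilon/2$. In any case, therefore, $\operatorname{dist}(x^*,P')\le4\varepsilon=\Delta/2$. Thus $P'$ and $\ell'+(\Delta/2)^p$ satisfy (12) for the next stage.

A stage takes $O(\Delta^{-1/2}\Lambda^2)$ evaluations if $n=3$, and $O(\Lambda^2)$ if $n=2$. During it, therefore, $t=O(\Delta^{-1/2}\Lambda^2)$, respectively $t=O(\Lambda^3)$. Since the error is $O(\Delta^p)$, this gives (iii). ■

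**Corollary 2:** Consider the numbers $\alpha$ for which some method has $f(x_t)-f^*=O(t^{-\alpha})$ almost surely for each $f\in\mathcal F_p$. Their supremum is

| $n\le2$ | $n=3$ | $n\ge4$ |
|:-:|:-:|:-:|
| $\infty$ | $2p$ | $p$ |

**Proof:** For the upper bounds, use Theorem 1 (i) with $\delta_t=t^{-2-\varepsilon}$ for $n=3$ and $\delta_t=t^{-1-\varepsilon}$ for $n\ge4$. For the lower bounds, use Theorem 2 (i) and (iii), and bisection for $n=1$. ■

**Remark:** The constants from Lemma 4 grow quickly with $n$. On $\mathcal F_1$ a moderate constant is obtained with centroids as centres and the step bound $\varepsilon_j=(1-1/\mathrm e)^{j/n}$ after $j$ cuts. The error is then at most $3\varepsilon_j$, and the next cut comes within $3/\varepsilon_j$ steps. Hence $t\le10n/\varepsilon_j$, and $f(x_t)-f^*\le30n/t$ for all $t$.

## 4. Conclusion

For $n\ge4$, the bound $\delta_t^p$ with $\delta_t=1/(t\log t\cdots(\log_kt)^a)$, $k\ge1$, can be guaranteed eventually at all evaluation points exactly when $a\le1$. Faster rates can hold for all functions of the class only along selected points. This applies to the linear rate of cutting plane methods, and to the exponent $7/2$ of [10] for Lipschitz Hessians, where the exponent for the whole sequence is 3.

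The theorem of [5] is not affected, since it concerns the solutions of subproblems. Corollary 1 shows that, for nonsmooth constraints and $n\ge4$, its summable shifts cannot be carried over to consecutive evaluation points. This is so however large their sum is and however many initial steps are exempt. Theorem 2 (ii) shows that an infeasible starting point and eventual strict feasibility can be kept with the optimal exponent.

It is left open whether the logarithmic factor for $n=3$ is needed, and whether linear convergence is possible for $n=2$. Nor do we decide which divergent series outside the logarithmic scale give attainable error bounds.

The lower bounds hold for one function at infinitely many steps. For statements of this form in a different oracle model, cf. [14].

## References

[1] BANSAL, N., M. BÖHM, M. ELIÁŠ, G. KOUMOUTSOS and S. W. UMBOH: Nested convex bodies are chaseable. Proc. ACM-SIAM Symposium on Discrete Algorithms (2018).

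[2] BRONSHTEIN, E. M., and L. D. IVANOV: The approximation of convex sets by polyhedra. Siberian Math. J. 16 (1975), 852–853.

[3] BUBECK, S., B. KLARTAG, Y. T. LEE, Y. LI and M. SELLKE: Chasing nested convex bodies nearly optimally. Proc. ACM-SIAM Symposium on Discrete Algorithms (2020).

[4] DUDLEY, R. M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974), 227–236.

[5] GAUL, W., and J. HARTUNG: A barrier method with arbitrary starting point. Math. Operationsforsch. Statist., Ser. Optimization (1979).

[6] GRÜNBAUM, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10 (1960), 1257–1261.

[7] HÁJEK, P., and M. JOHANIS: Smooth Analysis in Banach Spaces. De Gruyter, Berlin (2014).

[8] HARVEY, N. J. A., C. LIAW, Y. PLAN and S. RANDHAWA: Tight analyses for non-smooth stochastic gradient descent. Proc. Conference on Learning Theory (2019).

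[9] KIM, D., and J. A. FESSLER: Optimized first-order methods for smooth convex minimization. Math. Programming 159 (2016), 81–107.

[10] MONTEIRO, R. D. C., and B. F. SVAITER: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23 (2013), 1092–1125.

[11] NEMIROVSKY, A. S., and D. B. YUDIN: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).

[12] NESTEROV, YU.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983), 372–376.

[13] NESTEROV, YU., and V. SHIKHMAN: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. 165 (2015), 917–940.

[14] POKUTTA, S.: Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621 (2026).

[15] POLYAK, B. T.: A general method of solving extremum problems. Soviet Math. Dokl. 8 (1967), 593–597.

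[16] USMANOVA, I., Y. AS, M. KAMGARPOUR and A. KRAUSE: Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415 (2022).

[17] ZAMANI, M., and F. GLINEUR: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023).

## Zusammenfassung

Für konvexe Funktionen mit Lipschitz-stetiger $(p-1)$-ter Ableitung und einer Minimalstelle in einer bekannten Kugel wird der bestmögliche Konvergenzexponent der Funktionswerte in sämtlichen Auswertungspunkten eines Black-Box-Verfahrens bestimmt. Er ist $p$ für $n\ge4$, $2p$ für $n=3$ und unendlich für $n\le2$.

## Résumé

Pour les fonctions convexes dont la dérivée d'ordre $p-1$ est lipschitzienne et dont le minimum est atteint dans une boule connue, on détermine le meilleur exposant de convergence des valeurs en tous les points d'évaluation d'une méthode de type boîte noire. Il vaut $p$ pour $n\ge4$, $2p$ pour $n=3$, et il est infini pour $n\le2$.
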